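\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\ns}{\mathrm{ns}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Full}{\mathrm{Full}}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\tth}{\widetilde\theta}
\newcommand{\eps}{\varepsilon}

\title{The Price of Anonymous Learning:\\ A Precise Analysis over All Clusterings and All Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

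\begin{document}
\maketitle

\begin{abstract}
A standard way to anonymize training data is to group the $n$ users into clusters of size at least $m$ and release only cluster-level summaries of their sensitive features. We determine what this costs in generalization when both the clustering and the learner are chosen optimally. We study linear regression with dimension proportional to $n$, where one release must serve $L$ prediction tasks, and we find a phase transition at $L\asymp\log(n/m)$. Below it, anonymity is free: clustering users by their residuals recovers the Bayes risk of the raw data. Above it, or when the clustering ignores the responses, no clustering beats random grouping, even if the learner receives every within-cluster histogram, and we compute the exact risk. For Gaussian features this is the risk of deleting the sensitive features of all but one user in $m$. At the transition, we find the exact trade-off curve for large clusters whose Gaussian features are all replaced by their means. The positive result extends to arbitrary data and regularized smooth convex losses.
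\end{abstract}

\section{Introduction}
Look-alike clustering protects users by placing each of them in a group and reporting the group's average sensitive features in place of their own. If every group has at least $m$ members, the sensitive part of the table is $m$-anonymous~\cite{Swe02}. Statistical agencies know the method as microaggregation~\cite{DM02}. Its use in online advertising has motivated fast algorithms for clustering with a minimum size~\cite{APF10,EMMZ22}.

Javanmard and Mirrokni~\cite{JM23} asked how this operation affects generalization. They computed the limiting risk of min-norm least squares when the clusters are the finitely many components of a Gaussian mixture. They found that anonymization can lower this risk by regularizing the estimator. Their analysis fixes the clustering and the estimator, so it leaves open whether anonymity and generalization are inherently in conflict. A curator can choose among up to $(n/m)^n$ partitions after seeing the data, and a learner can exploit the way that choice was made.

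In this paper we optimize over both choices. The answer depends on the number of prediction tasks that the same release must support. An $m$-anonymous table can serve $o(\log(n/m))$ tasks at no asymptotic cost. If it must serve many more than $\log(n/m)$ tasks, or tasks that are unknown when it is built, then careful clustering gives no gain.

We briefly review the closest work. Aggarwal~\cite{Agg05} identified a curse of dimensionality for the distortion of anonymized records. Large distortion does not imply poor learning, as our positive results show. Boedihardjo, Strohmer and Vershynin~\cite{BSV21} approximately preserve second moments by clustering in a logarithmic number of directions. Schmid and Schneeweiss~\cite{SS05} study the bias caused by grouping on the response in fixed dimension. For aggregated responses, Javanmard, Fahrbach and Mirrokni~\cite{JFM24} and Agarwal, Makhija, Saket and Raghuveer~\cite{AMSR24} ask for the best grouping, the latter both with and without access to the responses. They optimize upper bounds on the error of particular estimators, and the lower bound of~\cite{JFM24} concerns one estimator with data-independent groups. Dwork, Tankala and Zhang~\cite{DTZ24} give exact risks for particular differentially private algorithms in the proportional regime. We know of no earlier characterization of the optimal risk over all anonymous clusterings and all learners.

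\subsection{Summary of contributions}
\begin{itemize}
\item \textbf{Many or unknown tasks.} If $L\gg\log(n/m)$, or the clustering ignores the responses, the optimal risk converges to an explicit limit, which a data-independent partition attains (Theorem~\ref{thm:many}). The lower bound covers averaging, generalization and suppression, for Gaussian mixtures and for discrete attributes.
\item \textbf{The threshold.} For all $m\ge2$ and all $L$, the optimal excess risk over the raw data is $(m/n)^{\Theta(1/L)}$, up to constant factors (Theorem~\ref{thm:rate}). So anonymity is free exactly when $L=o(\log(n/m))$.
\item \textbf{The critical curve.} If $\log(n/m)/L\to R$, the clusters are large, and all features are Gaussian and replaced by their means, we give the exact optimal risk as a function of $R$ (Theorem~\ref{thm:crit}).
\item \textbf{Extensions.} We treat correlated features in Section~\ref{sec:ext}. In Section~\ref{sec:beyond} we prove a version of the positive result that needs no statistical model.
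\end{itemize}
Section~\ref{sec:overview} outlines the arguments, and the appendix contains the proofs.

\section{Model}
The rows of $X=[X_\s,X_\ns]\in\R^{n\times d}$ are the i.i.d.\ feature vectors of $n$ users. The first $p$ columns are sensitive. Task $\ell\in[L]$ has responses
\[
y^\ell=X\theta^\ell+\eps^\ell,\qquad \eps^\ell\sim\N(0,\sigma^2I),\qquad
\theta^\ell\sim\N(0,D),\qquad D=\mathrm{diag}\Big(\frac{r_\s^2}{p}I_p,\ \frac{r_\ns^2}{d-p}I_{d-p}\Big),
\]
where $X$ and all $\theta^\ell,\eps^\ell$ are independent. This is the usual random-effects model~\cite{DW18}.

\begin{assumption}\label{ass}
The numbers $\sigma,r_\s,r_\ns>0$ are fixed, $p/n\to\psi_\s\in(0,\infty)$ and $(d-p)/n\to\psi_\ns\in(0,\infty)$. We also allow $d=p$, in which case all terms marked $\ns$ are omitted. The features follow one of two models.
\begin{itemize}
\item[(G)] $x=\mu+z$, where $z\sim\N(0,I_d)$ and the center $\mu$ is independent of $z$, with any distribution on a ball $\|\mu\|\le\bar\mu$ of fixed radius.
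\item[(B)] $x=z$ has i.i.d.\ entries from a fixed bounded law with mean $0$ and variance $1$. Here we set $\bar\mu=0$.
\end{itemize}
\end{assumption}
Model (G) is the Gaussian mixture of~\cite{JM23}, with bounded centers and any number of components. We write $Z$ for the matrix with rows $z_i$. The constants $c,C>0$ do not depend on $n,m,L$ and may change from line to line. For matrices, $\|\cdot\|$ is the operator norm.

\medskip\noindent\textbf{Curator.} The curator sees $X$ and all $L$ response vectors. By any rule, possibly randomized, it chooses a partition $T$ of $[n]$ into clusters of size at least $m$. There are at most $(n/m)^n$ such partitions. We write $k$ for the number of clusters and $\Pi$ for the rank-$k$ projection that averages within clusters. A curator is \emph{blind} if it uses only $X$ and independent randomness.

\medskip\noindent\textbf{Learners.} Learner $\ell$ receives $T$, $X_\ns$, $y^\ell$ and one of two summaries of $X_\s$. The \emph{mean release} is $\Pi X_\s$. The \emph{histogram release} gives, for each cluster and each sensitive feature separately, the unordered list of its values. It determines the means, medians, ranges and common ancestors in a hierarchy, and whether a feature is constant on the cluster. The learner knows the model and the curator's rule, and has unlimited computation.

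\medskip\noindent\textbf{Risk.} The prediction risk of $\tth$ on a fresh user is $\Risk(\tth)=\sigma^2+\|\Sigma^{1/2}(\tth-\theta)\|^2$, where $\Sigma=\E xx^\top$. Note that $\Sigma\succeq I$ and $\tr(\Sigma-I)\le\bar\mu^2$. Our object of study is
\[
\Opt_n(m,L)=\inf_{\text{curator, learners}}\ \frac1L\sum_{\ell=1}^L\E\,\Risk(\tth^\ell).
\]
We write $L=\infty$ for the problem with one task and a blind curator. By convexity, learners may be taken deterministic. The benchmark is the Bayes risk $\Full_n$ on the raw data. It is attained by the ridge estimator
\[
\hth^\ell=H_Xy^\ell,\qquad H_X=DX^\top K^{-1},\qquad K=\sigma^2I+XDX^\top .
\]
Since $\hth^\ell$ is the conditional mean of $\theta^\ell$ given $X$, $T$ and all responses, every learner satisfies
\begin{equation}\label{eq:pyth}
\E\,\Risk(\tth^\ell)=\Full_n+\E\|\Sigma^{1/2}(\tth^\ell-\hth^\ell)\|^2 .
\end{equation}

\section{Main results}
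Both $m$ and $L$ may depend on $n$. For $a\in[0,1]$, let $(e_\s,e_\ns)$ be the unique positive solution of
\begin{equation}\label{eq:fp}
\begin{aligned}
\frac{\psi_\s}{e_\s}&=\frac{\psi_\s}{r_\s^2}+\frac{a}{\sigma^2+e_\s+e_\ns},\\
\frac{\psi_\ns}{e_\ns}&=\frac{\psi_\ns}{r_\ns^2}+\frac{a}{\sigma^2+e_\s+e_\ns}+\frac{1-a}{\sigma^2+r_\s^2+e_\ns},
\end{aligned}
\end{equation}
and put $\cR(a)=\sigma^2+e_\s+e_\ns$. With $\gamma=\sigma^2+r_\s^2$, define the look-alike design and a weighted ridge estimator by
\begin{equation}\label{eq:wr}
\begin{gathered}
X_\Pi=[\Pi X_\s,X_\ns],\qquad \Omega=\sigma^2\Pi+\gamma(I-\Pi),\\
\Gamma_\Pi=(D^{-1}+X_\Pi^\top\Omega^{-1}X_\Pi)^{-1},\qquad \hth_\Pi=\Gamma_\Pi X_\Pi^\top\Omega^{-1}y .
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:many}{\bf (Many or unknown tasks)}
Under Assumption~\ref{ass}, suppose that $1/m\to a\in[0,1]$, and that $L/\log(en/m)\to\infty$ or $L=\infty$. Then, for both releases,
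\[
\Opt_n(m,L)\to\cR(1/m)\ \text{ if $m$ is fixed},\qquad \Opt_n(m,L)\to\cR(0)\ \text{ if }m\to\infty .
\]
If $a>0$, the estimator $\hth_\Pi$ attains the limit under \emph{every} curator whose cluster sizes are bounded and satisfy $k/n\to a$. If $a=0$, it attains the limit with $\Pi=0$, that is, by discarding the sensitive features.
\end{theorem}

Three consequences deserve mention.
\begin{enumerate}
\item The quality of the clustering is irrelevant. For clusters of a fixed size $m$, the exact minimizer of within-cluster variance does no better than grouping users by row number.
\item Histograms are asymptotically worth no more than means.
\item If $d=p$, the limit is the Bayes risk with $n/m$ raw samples. Taking $m=1$ shows in general that $\Full_n\to\cR(1)$.
\end{enumerate}

Our second theorem covers every number of tasks.

\begin{theorem}\label{thm:rate}{\bf (Any number of tasks)}
Under Assumption~\ref{ass}, there are $c,C,n_0$ such that for all $n\ge n_0$, $2\le m\le n$ and $1\le L<\infty$, and for both releases,
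\[
c\,\Big(\frac mn\Big)^{C/L}\ \le\ \Opt_n(m,L)-\Full_n\ \le\ C\,\Big(\frac mn\Big)^{1/(3L)} .
\]
The upper bound is achieved in polynomial time. The curator clusters users by their $L$ ridge residuals, and learner $\ell$ runs ridge regression on $(\Pi X,\Pi y^\ell)$.
\end{theorem}

We next give the exact risk at the transition. Let $d=p$, $\psi=\psi_\s$ and $r=r_\s$. Let $\lambda$ follow the limiting spectral law of $(r^2/d)X^\top X$. This is a scaled Marchenko--Pastur law, including its atom at zero. Put $w(\lambda)=\lambda/(\lambda+\sigma^2)$. For $u\ge1$ and $v\ge0$, define
\[
\rho(u,v)=\frac\psi2\,\E\log\big[u(1+v\lambda)\big],\qquad
\delta(u,v)=\E\,\frac{w(\lambda)}{u(1+v\lambda)},\qquad
\Phi(\beta)=\inf_{u,v}\Big\{\frac2\psi\rho(u,v)+\beta\,\delta(u,v)\Big\}.
\]

\begin{theorem}\label{thm:crit}{\bf (Critical number of tasks)}
Let $x\sim\N(0,I_d)$ with $d=p$ and $d/n\to\psi$. Suppose that $m/\log n\to\infty$, $m/n\to0$ and $\log(n/m)/L\to R\in(0,\infty)$. Then, for the mean release,
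\[
\Opt_n(m,L)-\Full_n\ \to\ \mathcal E(R):=r^2\sup_{\beta>0}\frac{\Phi(\beta)-2R/\psi}{\beta}.
\]
\end{theorem}
By convex duality, $\mathcal E(R)/r^2$ is the infimum of $\delta$ over the points $(\rho,\delta)$ with $\rho<R$ in the convex hull of the pairs $(\rho(u,v),\delta(u,v))$.

\subsection{Extension to correlated features}\label{sec:ext}
Theorem~\ref{thm:many} has an interpretation that does not require isotropy. Let $\Del_n(k)$ be the Bayes risk when the sensitive features of all but the first $k$ users are deleted, and everything else is released unchanged.

\begin{propo}\label{pro:corr}
Replace (G) and (B) by $x\sim\N(0,\Sigma)$ with $cI\preceq\Sigma\preceq CI$. If $L/\log(en/m)\to\infty$ or $L=\infty$, then for the mean release
\[
\Opt_n(m,L)-\Del_n(\lfloor n/m\rfloor)\to0 .
\]
\end{propo}

\section{When is anonymity free?}
The next result shows that $\log(n/m)$ is the right scale on both sides of the transition.

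\begin{coro}\label{cor}
Under Assumption~\ref{ass}, let $2\le m=o(n)$ and $1/m\to a$. Then $\cR(a)>\cR(1)$, and for both releases
\[
\Opt_n(m,L)\to\cR(1)\iff\frac{L}{\log(n/m)}\to0,\qquad
\Opt_n(m,L)\to\cR(a)\iff\frac{L}{\log(n/m)}\to\infty .
\]
\end{coro}

\noindent$\bullet$ \textbf{Case 1 ($L\ll\log(n/m)$).} Anonymity is free. For one task, any $m=o(n)$ is allowed, although the learner then sees far fewer cluster means than there are parameters. The reason is that the ridge solution is a combination of the users' feature vectors, weighted by their residuals. Users with equal residuals enter it only through their average.

\medskip\noindent$\bullet$ \textbf{Case 2 ($L\asymp\log(n/m)$).} The risk lies strictly between the two extremes. The curve $\mathcal E(R)$ falls from $\cR(0)-\cR(1)$ to $0$ as $R$ grows. Its two parameters describe two uses of the partition. The parameter $v$ measures how closely the span of the cluster means approaches the fitted models. The parameter $u$ measures a correction encoded in the cluster memberships themselves.

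\medskip\noindent$\bullet$ \textbf{Case 3 ($L\gg\log(n/m)$).} The cost can be large even for small $m$. Take $d=p=n/2$, $r_\s=1$ and $\sigma^2=0.1$. Solving~\eqref{eq:fp} gives risks $0.18$, $0.37$, $0.75$ and $0.92$ for $m=1,2,5$ and $10$. The zero predictor has risk $1.1$. Thus the gain found in~\cite{JM23} for the min-norm estimator becomes a strict loss once both learners are optimal.

\medskip
We note three limitations. Outside the setting of Theorem~\ref{thm:crit}, we do not determine the exact critical curve. Our risks are averaged over the prior, so they do not describe models specially aligned with the mixture centers. Finally, $m$-anonymity is weaker than differential privacy and admits attacks~\cite{Coh22}. In Case 1 the release nearly determines the model fitted to the raw data, so anonymity alone offers little protection against leakage through that model.

\section{Beyond linear models}\label{sec:beyond}
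Case 1 needs neither a linear response nor random features. Let $X$ be any matrix. For each task, let the losses $\phi_i^\ell:\R\to\R$ be convex with $\kappa$-Lipschitz derivatives, and let $\mathrm{pen}^\ell:\R^d\to\R$ be $\alpha$-strongly convex. Logistic and Huber regression with ridge or elastic-net penalties are examples. In this section, $\hth^\ell$ minimizes
\[
\frac1n\sum_{i=1}^n\phi_i^\ell\big((X\theta)_i\big)+\mathrm{pen}^\ell(\theta),
\]
and $\tth^\ell$ minimizes the same objective with $X_\Pi$ in place of $X$. Put $g_i^\ell=(\phi_i^\ell)'((X\hth^\ell)_i)$ and $s^\ell=X_\s\hth_\s^\ell$. Let $v_i=L^{-1/2}(g_i^\ell,\kappa s_i^\ell)_{\ell\le L}\in\R^{2L}$.

\begin{theorem}\label{thm:convex}{\bf (Arbitrary data, convex losses)}
For every $m\le n$, rounding and sorting the vectors $v_i$ gives a partition into clusters of size at least $m$ such that
\[
\frac1L\sum_{\ell=1}^L\|\tth^\ell-\hth^\ell\|^2\le\frac{300\,\|X\|^2}{\alpha^2n}\Big(\frac1n\sum_{i=1}^n\|v_i\|^4\Big)^{1/2}\Big(\frac mn\Big)^{1/(6L)} .
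\]
\end{theorem}
The bound has no explicit dependence on the dimension, and the learner's training procedure is unchanged.

\section{Overview of proof techniques}\label{sec:overview}
The main difficulty is that the law of the data given an arbitrary partition is intractable. We use only the fact that the partition carries at most $n\log(n/m)$ nats, as in adaptive data analysis~\cite{RZ16}.

This is too much information to neglect for one task. For Theorem~\ref{thm:many}, we therefore spread it over $N\gg\log(en/m)$ tasks, adding fictitious ones if the curator is blind. A local limit theorem shows that the hidden ordering of each histogram acts as Gaussian noise, jointly for all $N$ tasks. This step is related to conditional central limit theorems for random projections~\cite{Ree17}. It follows that the posterior is close to an explicit Gaussian.

For the lower bounds in Theorems~\ref{thm:rate} and~\ref{thm:crit}, we bound the probability that one fixed partition succeeds, and then sum over partitions. The first proof uses two datasets with the same release. The second uses rotations of feature space and of user space, which give the exact exponent.

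The upper bound in Theorem~\ref{thm:rate} quantizes the optimality conditions. Park and Klabjan~\cite{PK16} used a related idea, aggregation by the signs of residuals, to speed up optimization. The upper bound in Theorem~\ref{thm:crit} uses dithered lattice quantization with feedback~\cite{ZF96,ZKE08}. The additional task here is to make all users share one small codebook. Formulas resembling our case $u=1$ arise in quantization with a codebook that is not adapted to the error metric~\cite{HOP26}.

\appendix
\section{Proofs of theorems and technical lemmas}
Besides standard facts about random matrices, we use four published results.
\begin{itemize}
\item[(F1)] If $\nu_0$ is Gaussian with covariance $\Gamma$, then $W_2^2(\nu,\nu_0)\le2\|\Gamma\|\,\KL(\nu\|\nu_0)$ for all $\nu$, where $W_2$ is the Wasserstein distance~\cite{Tal96}.
\item[(F2)] Let $f$ be a convex $1$-Lipschitz function of independent vectors, each supported on a set of diameter at most $b$. Then $\Pr(|f-\mathrm{med}f|>t)\le4e^{-t^2/(4b^2)}$~\cite{Tal95}. For a standard Gaussian vector, this holds with $b=1$ and without convexity.
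\item[(F3)] For every $\eps>0$ there are $q$ and a lattice $\Lambda\subset\R^q$ whose Voronoi cell has mean squared norm $q$ and volume at least $(2\pi e)^{q/2}e^{-\eps q}$ (Poltyrev; see~\cite{ZF96}).
\item[(F4)] For fixed $u\ge1$, a ball of radius $\sqrt u$ in $\R^h$ can be covered by $u^{h/2}e^{o(h)}$ unit balls~\cite{Rog63}.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:many}}
We first identify the posterior, and then compute its variance.

\begin{lemma}\label{lem:post}
Suppose that $L/\log(en/m)\to\infty$ or $L=\infty$. Let the curator's output $T$ take at most $(n/m)^n$ values and determine a partition with clusters of size at most a constant $M$. Let $W$ consist of $T$, $X_\ns$ and the histograms of this partition. Then, on average over the tasks,
\[
\E\,W_2^2\big(\mathrm{Law}(\theta^\ell\mid W,y^\ell),\ \N(\hth_\Pi^\ell,\Gamma_\Pi)\big)\to0 .
\]
Consequently, the Bayes estimator given $(W,y^\ell)$ and the estimator $\hth_\Pi^\ell$ both have average risk $\sigma^2+\E\tr\Gamma_\Pi+o(1)$.
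\end{lemma}

\begin{proof}
Let $N=\min(L,\lceil\log^2n\rceil)$, so that $N/\log(en/m)\to\infty$. It suffices to bound the average over an arbitrary set of $N$ tasks, uniformly in the set. For a blind curator, adjoin independent tasks, which all give the same expectation. Collect these tasks in the matrices $\Theta$ and $Y=X\Theta+E$. Let $\Theta_j\in\R^N$ be the $j$th row of $\Theta$.

\emph{Step 1: three laws.} Let $P$ be the true law. Under $P_0$, the features have the law of $Z$, and $T$ keeps its marginal but is independent of all data. By convexity of relative entropy,
\begin{equation}\label{eq:budget}
\KL(P\|P_0)=I(T;X,\Theta,Y)+\KL(P_X\|P_Z)\le n\log(n/m)+n\bar\mu^2/2=o(nN).
\end{equation}
Under $Q$, the pair $(W,\Theta)$ has its $P_0$-law, and given this pair the vectors $y^\ell\sim\N(X_\Pi\theta^\ell,\Omega)$ are independent. Let $\mathcal L=dP_0/dQ$ be the likelihood ratio of $(W,\Theta,Y)$.

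Under $P_0$, given $(W,\Theta)$, the entries of each sensitive column in each cluster are in uniformly random order, independently. Moreover,
\[
Y-X_\Pi\Theta=\Pi E+(I-\Pi)(X_\s\Theta_\s+E).
\]
The first term is independent of the second and has the same law as its counterpart under $Q$. The second term splits into independent blocks $U_{\mathcal C}$, one for each cluster $\mathcal C$. Hence $\mathcal L=\prod_{\mathcal C}f_{\mathcal C}(U_{\mathcal C})/\varphi(U_{\mathcal C})$. Here $f_{\mathcal C}$ is the conditional density of $U_{\mathcal C}$ on $\mathbf 1^\perp\otimes\R^N$, and $\varphi$ is the $\N(0,\gamma I)$ density on that space.

\emph{Step 2: a typical event.} Let $\mathcal G$ be the event that all entries of $X$, $E$, $X_\s\Theta_\s$ and $\sqrt n\,\Theta$ are at most $\log n$ in absolute value, and that for all $i,i',\ell,\ell'$,
\begin{equation}\label{eq:good}
\Big|\sum_{j\le p}X_{ij}X_{i'j}\Theta_{j\ell}\Theta_{j\ell'}-r_\s^2\mathbf 1\{i=i',\ell=\ell'\}\Big|\le n^{-1/3}.
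\end{equation}
Apply Bernstein's inequality to the inner products of the rows of $X_\s$, and then to~\eqref{eq:good} conditionally on $X$. With Gaussian tail bounds and a union bound, this gives $P(\mathcal G)\to1$. The event $\mathcal G$ does not involve $T$.

\emph{Step 3: a local limit bound.} We claim that on $\mathcal G$, for large $n$, every factor of $\mathcal L$ is at most $2$. Fix a cluster of size $h\in[2,M]$ and let $q=(h-1)N$. Let $\check x_j\in\mathbf 1^\perp$ be its centered $j$th column. Then $f_{\mathcal C}$ is the density of $S+\sigma\xi$, where $\xi$ is standard Gaussian and $S=\sum_{j\le p}(O_j\check x_j)\Theta_j^\top$, with independent uniform permutation matrices $O_j$.

The vector $O_j\check x_j$ has mean zero and covariance $s_j^2I$ on $\mathbf 1^\perp$, where
\[
s_j^2=\frac1{h-1}\Big(\sum_{i\in\mathcal C}X_{ij}^2-\frac1h\sum_{i,i'\in\mathcal C}X_{ij}X_{i'j}\Big).
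\]
By~\eqref{eq:good}, $\|\sum_js_j^2\Theta_j\Theta_j^\top-r_\s^2I\|\le4Nn^{-1/3}$. Let $\zeta\in\mathbb C^q$ satisfy $\|\zeta\|\le2n^{1/10}$, and write a dot for the bilinear product. The $p$ independent centered summands of $\zeta\cdot S$ are bounded by $n^{-2/5}\log^Cn$. Expanding their moment generating functions to second order gives
\[
\E e^{\zeta\cdot S}=\exp\Big(\frac{r_\s^2}2\,\zeta\cdot\zeta+O\big((n^{-2/15}+n^{-1/5})\log^Cn\big)\Big).
\]
On $\mathcal G$, the observed value $u$ of $U_{\mathcal C}$ has norm at most $\log^Cn$. Fourier inversion with $\zeta=u/\gamma+\mathrm it$ gives
\[
f_{\mathcal C}(u)=(2\pi)^{-q}\int_{\R^q}e^{-\zeta\cdot u+\sigma^2\zeta\cdot\zeta/2}\,\E e^{\zeta\cdot S}\,dt .
\]
For $\|t\|\le n^{1/10}$, the integrand has modulus $\exp(-\|u\|^2/2\gamma-\gamma\|t\|^2/2+o(1))$. This region contributes at most $(1+o(1))\varphi(u)$. Elsewhere, $|\E e^{\zeta\cdot S}|\le\E e^{u\cdot S/\gamma}$ bounds the modulus by $\exp(-\|u\|^2/2\gamma-\sigma^2\|t\|^2/2+o(1))$. That region contributes at most $C^qe^{-\sigma^2n^{1/5}/4}\varphi(u)=o(\varphi(u))$. The claim follows.

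\emph{Step 4: one task at a time.} On $\mathcal G$ we have $\log\mathcal L\le n\log2$. In all cases $f_{\mathcal C}\le(2\pi\sigma^2)^{-q/2}$, so $\log\mathcal L\le C(nN+\|X_\s\Theta_\s+E\|_F^2)$. This upper bound has $L^2$ norm $O(nN)$. By~\eqref{eq:budget}, data processing and Cauchy--Schwarz,
\[
\KL(P_{W,\Theta,Y}\|Q)\le\KL(P\|P_0)+n\log2+CnN\,P(\mathcal G^c)^{1/2}=o(nN).
\]
Under $Q$, the pairs $(\theta^\ell,y^\ell)$ are independent given $W$. Relative entropy with respect to a product measure is superadditive. Together with the chain rule, this gives
\[
\frac1N\sum_\ell\E_P\,\KL\big(P_{\theta^\ell\mid W,y^\ell}\,\big\|\,Q_{\theta^\ell\mid W,y^\ell}\big)=o(n).
\]
The posterior under $Q$ is $\N(\hth_\Pi^\ell,\Gamma_\Pi)$, and $\|\Gamma_\Pi\|\le\|D\|\le C/n$. So (F1) proves the first assertion. The distance $W_2$ controls both the difference of the means and the difference of the root second moments about $\hth_\Pi^\ell$. Since $\tr(\Sigma\Gamma_\Pi)=\tr\Gamma_\Pi+O(1/n)=O(1)$, the second assertion follows.
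\end{proof}

\begin{lemma}\label{lem:trace}
System~\eqref{eq:fp} has a unique positive solution, and $\cR$ is continuous and nonincreasing. Moreover,
$\max_\Pi|\sigma^2+\tr\Gamma_\Pi-\cR(k/n)|\to0$ in probability. The maximum is over all partitions of $[n]$ and over $\Pi=0$, and $k=\operatorname{rank}\Pi$.
\end{lemma}

\begin{proof}
\emph{The fixed point.} Solve each equation for its left side, and write the system as $e=\Psi_a(e)$. The map $\Psi_a$ is positive, continuous and monotone, with values in $[0,r_\s^2]\times[0,r_\ns^2]$. Its iterates from $(r_\s^2,r_\ns^2)$ therefore decrease to a fixed point. Also $\Psi_a(te)<t\Psi_a(e)$ in both coordinates for $t>1$. If two fixed points had $t=\max(e_\s/e'_\s,e_\ns/e'_\ns)>1$, then $e\le\Psi_a(te')<te'$, a contradiction. Uniqueness and compactness give continuity in $a$. When $e_\s\le r_\s^2$, the value $\Psi_a(e)$ is nonincreasing in $a$. Hence so are the iterates and their limit.

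\emph{Concentration.} We follow the method of~\cite{GZ00}. Stack $\Omega^{-1/2}X_\Pi$ on $D^{-1/2}$ and divide by $\sqrt n$. The resulting matrix is affine in $X$, its singular values $\varsigma_j$ are at least some $c_0>0$, and $\tr\Gamma_\Pi=n^{-1}\sum_j\varsigma_j^{-2}$. On $[c_0,\infty)$, write $\varsigma^{-2}=g_1(\varsigma)-g_2(\varsigma)$ with $g_2(\varsigma)=2\varsigma/c_0^3$. Extend $g_1$ as a constant on $[0,c_0]$. Both functions are convex, nondecreasing and Lipschitz.

Thus $\tr\Gamma_\Pi$ is a difference of two convex functions of $X$ that are $(C/n)$-Lipschitz in Frobenius norm. Since $\|X-Z\|_F\le\bar\mu\sqrt n$, we may replace $X$ by $Z$. By (F2), a deviation of fixed size $t$ from the mean has probability at most $Ce^{-ct^2n^2}$. There are at most $n^n$ partitions. It therefore remains to find the limit along deterministic $\Pi$ with $k/n\to a$.

\emph{The limit.} Let $b_j$ be the columns of $X_\Pi$, which are now independent. Put $G=(\Omega+X_\Pi DX_\Pi^\top)^{-1}$, and let $G_j$ be the same matrix with column $j$ omitted. By the Woodbury identity,
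\[
(\Gamma_\Pi)_{jj}=(D_{jj}^{-1}+b_j^\top G_jb_j)^{-1},\qquad D_{jj}\,b_j^\top G=(\Gamma_\Pi)_{jj}\,b_j^\top G_j .
\]
Let $t_1=\tr(\Pi G)/n$ and $t_2=\tr((I-\Pi)G)/n$. The matrix $G_j$ is bounded in norm and independent of $b_j$, and $G-G_j$ has rank at most one. So, up to errors $O(\sqrt n)$ in $L^2$,
\[
b_j^\top G_j\Pi b_j=nt_1,\qquad b_j^\top G_j(I-\Pi)b_j=nt_2\mathbf 1\{j>p\}.
\]
Let $\hat e_\s,\hat e_\ns$ be the traces of the two diagonal blocks of $\Gamma_\Pi$. Up to $o_P(1)$ errors, the first identity gives
\[
\psi_\s/\hat e_\s=\psi_\s/r_\s^2+t_1,\qquad \psi_\ns/\hat e_\ns=\psi_\ns/r_\ns^2+t_1+t_2 .
\]
Next take the trace of $I=\Omega G+\sum_jD_{jj}b_jb_j^\top G$ against $\Pi$ and against $I-\Pi$. Again up to $o_P(1)$,
\[
a=t_1(\sigma^2+\hat e_\s+\hat e_\ns),\qquad 1-a=t_2(\gamma+\hat e_\ns).
\]
So $\hat e=\Psi_a(\hat e)+o_P(1)$. Uniqueness and compactness finish the proof.
\end{proof}

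We now prove the theorem. For the lower bound, fix $m_0\le m$. Split every cluster, by a fixed rule, into pieces with sizes in $[m_0,2m_0)$. Revealing $T$ and the histograms of the pieces only helps the learner. There are at most $n/m_0$ pieces, so the two lemmas give $\liminf\Opt_n\ge\cR(1/m_0)$. If $a>0$, take $m_0=m$. If $a=0$, let $m_0\to\infty$.

For $a>0$, attainment follows directly from the two lemmas. For $a=0$, take $\Pi=0$. Given $X_\ns$, the vector $Z_\s\theta_\s+\eps$ is centered, has covariance $\gamma I$, and is uncorrelated with $\theta$. Applied to $X_\ns\theta_\ns+Z_\s\theta_\s+\eps$, the estimator~\eqref{eq:wr} therefore has error covariance $\Gamma_0$. The remaining part of $y$ is $(X_\s-Z_\s)\theta_\s$, whose expected squared norm is $O(1)$. It is negligible, because the map $y\mapsto\hth_0$ has norm $O(n^{-1/2})$. Lemma~\ref{lem:trace} gives the limit $\cR(0)$. \qed

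\subsection{Proof of Theorem~\ref{thm:rate}}
\subsubsection{Upper bound}
\begin{lemma}\label{lem:grid}
Let $v_1,\dots,v_n\in\R^q$, $b^4=n^{-1}\sum_i\|v_i\|^4$ and $m\le n$. Rounding and sorting gives a partition into at most $\sqrt{n/m}+1$ clusters, each of size at least $m$, such that
\[
\frac1n\sum_i\|v_i-\bar v_i\|^2\le100\,b^2(m/n)^{1/(3q)},
\]
where $\bar v_i$ is the mean of the cluster of $i$.
\end{lemma}

\begin{proof}
Scale so that $b=1$, and put $\eta=(m/n)^{1/(6q)}$. If $\eta>1/10$, use one cluster. Otherwise tile $\R^q$ by cubes of diameter $\eta$. A ball of radius $t$ has volume at most $(2\pi e/q)^{q/2}t^q$. So at most $(9/\eta^2)^q\le\sqrt{n/m}$ cubes meet the ball of radius $1/\eta$. Make a cluster of each such cube that contains at least $m$ points. These clusters contribute at most $\eta^2$.

Let $S$ be the set of remaining points. Separating those outside and inside the ball gives
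\[
\frac1n\sum_{i\in S}\|v_i\|^2\le\eta^2+\eta^{-2}\frac mn\Big(\frac9{\eta^2}\Big)^q\le10\eta^2 .
\]
If $|S|\ge m$, make $S$ a cluster. Otherwise merge it with one of the cube clusters, and let $v$ be the shortest point in that cube. Then $m\|v\|^4\le n$, so $m\|v\|^2/n\le\eta^3$. Using $v$ as the center of the merged cluster bounds the total by $\eta^2+20\eta^2+2\eta^3$.
\end{proof}

Let $g^\ell=K^{-1}y^\ell=(y^\ell-X\hth^\ell)/\sigma^2$. Apply the lemma to $v_i=L^{-1/2}(g_i^\ell)_{\ell\le L}$. Given $X$, we have $g^\ell\sim\N(0,K^{-1})$, so $\E[b^4\mid X]\le3/\sigma^4$. Let $\tth^\ell$ minimize
\[
\frac1{2\sigma^2}\|\Pi(y^\ell-X\theta)\|^2+\frac12\theta^\top D^{-1}\theta .
\]
Since $D^{-1}\hth^\ell=X^\top g^\ell$, the gradient at $\hth^\ell$ is $X^\top(I-\Pi)g^\ell$. Strong convexity gives
\begin{equation}\label{eq:stab}
\|\tth^\ell-\hth^\ell\|\le\|D\|\,\|X\|\,\|(I-\Pi)g^\ell\| .
\end{equation}
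Square and average over $\ell$. The bound follows from~\eqref{eq:pyth}, since $\|D\|\le C/n$ and $\E\|X\|^2\le Cn$.

\subsubsection{Lower bound}
Fix any $N=\min(L,\lceil\log n\rceil)$ tasks, with response matrix $Y$. Split all clusters into pieces of size $2$ or $3$, and let $\Pi$ refer to the pieces. Let $J$ be a set of $\lfloor\min(p,n/4)\rfloor$ sensitive columns. Let $\mathcal K$ be the set of matrices such that $\|X\|\le C\sqrt n$, all $|X_{ij}|\le\log n$, and any two rows of $X_J$ have squared distance at least $|J|$. Then $P(X\in\mathcal K)\to1$.

For a fixed value $t$ of $T$, let $F_t\in\R^{d\times N}$ be the learners' output when partition $t$ is used. For $\eta>0$, define
\[
\mathcal A_t=\{X\in\mathcal K,\ \|F_t-H_XY\|_F^2\le\eta^2N\}.
\]

\emph{Step 1: decoupling.} On $\mathcal K$ we have $\sigma^2I\preceq K\preceq\tau^2I$ for a constant $\tau$. Let $P_1$ be the law under which $X$ is distributed as $Z$, and $Y$ is independent of $X$ with i.i.d.\ $\N(0,\tau^2)$ entries. On $\mathcal K$, the true conditional density of $Y$ is at most $(\tau/\sigma)^{nN}$ times its $P_1$-density. Also, with $\mu'$ an independent copy of $\mu$,
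\[
\E_{P_Z}(dP_X/dP_Z)^2=(\E e^{\langle\mu,\mu'\rangle})^n\le e^{n\bar\mu^2}.
\]
Therefore $P(\mathcal A_t)\le e^{CnN}P_1(\mathcal A_t)^{1/2}$.

Form $X'$ by permuting the entries of each column in $J$ within each piece, uniformly and independently. This leaves $F_t$ unchanged. Under $P_1$, the matrices $X$ and $X'$ are i.i.d.\ given $Y$ and their common orbit under these permutations. With $\Delta=H_X-H_{X'}$, Jensen's inequality gives
\begin{equation}\label{eq:two}
P_1(\mathcal A_t)^2\le P_1\big(X,X'\in\mathcal K,\ \|\Delta Y\|_F^2\le4\eta^2N\big).
\end{equation}

\emph{Step 2: $\Delta$ is large.} Let $K_0$ be $K$ with the columns in $J$ omitted. It is the same for $X$ and $X'$. The rows of $H_X$ indexed by $J$ satisfy
\[
K_0(H_X)_J^\top=X_J\,(D_J^{-1}+X_J^\top K_0^{-1}X_J)^{-1},
\]
and the last factor is at least $(c/n)I$ on $\mathcal K$. The same holds for $X'$. Let $\mathsf P$ project onto the orthogonal complement of the columns of $X_J$. Subtracting the two identities and applying $\mathsf P$ gives $\|\Delta\|_F\ge(c/n)\|\mathsf PX'_J\|_F$.

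Condition on $X\in\mathcal K$. By the separation of the rows, the covariance matrices of the columns of $X'_J$ sum to at least $\frac{|J|}2(I-\Pi)$. Hence
\[
\E\|\mathsf PX_J'\|_F^2\ge\frac{|J|}2\tr\big(\mathsf P(I-\Pi)\big)\ge\frac{|J|}2\Big(\frac n2-\frac n4\Big).
\]
The norm $\|\mathsf PX_J'\|_F$ is a convex $1$-Lipschitz function of independent blocks of diameter at most $4\log n$. By (F2), it is at least $cn$ except with probability $4e^{-cn^2/\log^2n}$. Outside this exception, $\|\Delta\|_F\ge c$ whenever $X'\in\mathcal K$.

\emph{Step 3: summing over partitions.} We always have $\|\Delta\|\le C/\sqrt n$. So $\|\Delta\|_F\ge c$ implies that $\Delta$ has at least $c_1n$ singular values above $c_1/\sqrt n$. Apply the bound $\Pr(\chi_q^2\le sq)\le(es)^{q/2}$ in~\eqref{eq:two}. For small $\eta$ this gives
\[
\sum_tP(\mathcal A_t)\le(n/m)^ne^{CnN}\Big[(C\eta)^{c_1nN}+4e^{-cn^2/\log^2n}\Big]^{1/4}.
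\]
For $\eta=c_2(m/n)^{4/(c_1N)}$ with $c_2$ small, this tends to zero uniformly in $m$ and $L$. By~\eqref{eq:pyth}, the average excess risk of these $N$ tasks is at least $\eta^2/2$. Average over the choice of tasks. If $N<L$, then $N\ge\log n$ and $\eta$ is bounded below by a constant, so the stated bound holds in that case too. \qed

\subsection{Proof of Theorem~\ref{thm:crit}}
Here $L\to\infty$ and $L=O(\log n)$, and every partition has $k=o(n/\log n)$. Put $B=rX/\sqrt d$ and $S=B^\top K^{-1}Y\in\R^{d\times L}$. Let $F$ be the matrix of estimates multiplied by $\sqrt d/r$. By~\eqref{eq:pyth}, the excess risk is $r^2\E\|F-S\|_F^2/(dL)$.

Let $\lambda_j$ be the eigenvalues of $B^\top B$, and let $s_j\in\R^L$ be the rows of $S$ in its eigenbasis. Given $X$, the $s_j\sim\N(0,w(\lambda_j)I)$ are independent.

\subsubsection{Lower bound}
Fix $\beta>\beta_1>\beta_2>0$ and $\eps>0$.

\emph{Step 1: a typical event.} Let $\mathcal G$ be the event that $\|B\|\le C$, $\|S\|_F\le n$, and for all $L\times L$ matrices $U\succeq I$ and $V\succeq0$,
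\begin{equation}\label{eq:typ}
\sum_{j\le d}\Big[\log\det(U+\lambda_jV)+\beta_2\,s_j^\top(U+\lambda_jV)^{-1}s_j\Big]\ge dL\,(\Phi(\beta_2)-\eps).
\end{equation}
It is invariant under $(X,Y)\mapsto(OXO',OY)$ for orthogonal $O,O'$. We show that $P(\mathcal G)\to1$.

Fix a small $\eta>0$, and group the eigenvalues above $\eta$ into finitely many bands of ratio $1+\eta$. In each band, $\sum s_js_j^\top=\sum w(\lambda_j)I+o_P(d)$ in operator norm. The matrix $(U+\lambda V)^{-1}\preceq I$ varies by a factor of at most $1+\eta$ over a band. Eigenvalues below $\eta$ have $w(\lambda_j)=O(\eta)$. So we may replace each quadratic form by $w(\lambda_j)\tr(U+\lambda_jV)^{-1}$, at a total loss of $(O(\eta)+o_P(1))dL$, uniformly in $U,V$.

Work in an eigenbasis of $U^{-1/2}VU^{-1/2}$, with eigenvalues $v_\ell$, and put $u_\ell=1/(U^{-1})_{\ell\ell}\ge1$. Hadamard's inequality for $U^{-1}$ gives $\det U\ge\prod_\ell u_\ell$. Therefore
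\[
\tr(U+\lambda V)^{-1}=\sum_\ell\frac1{u_\ell(1+v_\ell\lambda)},\qquad
\log\det(U+\lambda V)\ge\sum_\ell\log\big[u_\ell(1+v_\ell\lambda)\big].
\]
The modified sum is thus at least $dL$ times the version of $\Phi(\beta_2)$ defined by the empirical spectrum. That version converges to $\Phi(\beta_2)$, since the logarithm confines the infimum to a compact set. Hence $P(\mathcal G)\to1$.

\emph{Step 2: from rotations to Gaussians.} Let $A$ be a fixed $h\times L$ matrix, with $h\asymp n$ and $\|A\|_F\le n^C$. Let $O$ be Haar orthogonal, and let $\widetilde A$ have i.i.d.\ rows $\N(0,A^\top A/h)$. For every $O(1)$-Lipschitz affine map $\mathcal M$,
\begin{equation}\label{eq:haar}
\E e^{-\beta\|\mathcal M(OA)\|_F^2/2}\le e^{o(n)}\,\E e^{-\beta_1\|\mathcal M(\widetilde A)\|_F^2/2},
\end{equation}
and likewise with $(\beta_1,\beta_2)$ in place of $(\beta,\beta_1)$.

To see this, write $A=A_0(A^\top A)^{1/2}$, where $A_0$ has orthonormal columns. By the QR decomposition, we can take $\widetilde A=OA_0(\mathsf R/\sqrt h)(A^\top A)^{1/2}$. Here $\mathsf R$ is triangular and independent of $O$, with independent chi and normal entries. The event $\|\mathsf R/\sqrt h-I\|_F\le n^{-C}$ has probability $e^{-O(L^2\log n)}$. On it, $\|\widetilde A-OA\|_F\le1$, so $\beta_1\|\mathcal M(\widetilde A)\|_F^2\le\beta\|\mathcal M(OA)\|_F^2+O(1)$.

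\emph{Step 3: rotating the features.} Fix a partition. The output $F$ is a function of $(\Pi X,Y)$. By projection, we may assume that $\|F\|_F\le n$. Let $\mathcal B$ be the event that the $k$th singular value of $\Pi B$ is at least $n^{-C_0}$. The least singular value of a $k\times d$ standard Gaussian matrix is at least $k^{-1/2}$ times the least distance from a row to the span of the others. Each such distance is $\chi_{d-k+1}$. So $P(\mathcal B^c)\le n^{-2n}$ for large $C_0$.

Let $\mathsf P$ project onto the orthogonal complement of the row space of $\Pi X$. Given $\Pi X$, the law of $(X,Y)$ is invariant under rotations of this complement, because the law of $Y$ given $X$ depends only on $XX^\top$. These rotations preserve $F$, $\mathcal G$ and $\mathcal B$, and they rotate $\mathsf PS$. Use $\|F-S\|_F\ge\|\mathsf PF-\mathsf PS\|_F$, apply~\eqref{eq:haar} to $\mathsf PF$, and integrate the Gaussian. With $U=I+\beta_1F^\top\mathsf PF/(d-k)$, we get
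\[
\E\big[\mathbf 1_{\mathcal G\cap\mathcal B}\,e^{-\beta\|F-S\|_F^2/2}\big]\le e^{o(nL)}\,\E\big[\mathbf 1_{\mathcal G\cap\mathcal B}\,(\det U)^{-d/2}e^{-\beta_1\|\mathsf PSU^{-1/2}\|_F^2/2}\big].
\]
Here we also used $(\det U)^{k/2}\le e^{CkL\log n}=e^{o(nL)}$.

\emph{Step 4: rotating the users.} On $\mathcal G\cap\mathcal B$, we have $\mathsf PS=S-B^\top A$ for some $A=\Pi A$ with $\|A\|_F\le n^C$. The pair $(U,A)$ lies in a polynomially bounded set of dimension at most $L^2+kL$. The exponent has a polynomial Lipschitz constant on this set. At the cost of a constant factor, we may therefore replace $(U,A)$ by a point of a deterministic net of size $e^{o(nL)}$. Sum over the net, and drop $\mathcal B$.

Fix $(U,A)$ in the net. The map $(X,Y)\mapsto(O^\top X,O^\top Y)$ preserves the law, $S$ and $\mathcal G$, and it replaces $B^\top A$ by $B^\top OA$. Average over $O$ and apply~\eqref{eq:haar}. In the eigenbasis, the rows of $B^\top\widetilde A$ are independent $\N(0,\lambda_jA^\top A/n)$. With $V=\beta_2A^\top A/n$, Gaussian integration gives
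\[
(\det U)^{-d/2}\,\E_{\widetilde A}\,e^{-\beta_2\|(S-B^\top\widetilde A)U^{-1/2}\|_F^2/2}
=\prod_j\frac{e^{-\beta_2s_j^\top(U+\lambda_jV)^{-1}s_j/2}}{\det(U+\lambda_jV)^{1/2}} .
\]
By~\eqref{eq:typ}, we conclude that
\[
\E\big[\mathbf 1_{\mathcal G\cap\mathcal B}\,e^{-\beta\|F-S\|_F^2/2}\big]\le\exp\Big(-\frac{dL}2(\Phi(\beta_2)-\eps)+o(nL)\Big).
\]
There are at most $e^{nL(R+o(1))}$ partitions. Suppose that $\beta t<\Phi(\beta_2)-\eps-2R/\psi$. By Markov's inequality and a union bound, with probability tending to one no partition has $\|F-S\|_F^2\le t\,dL$. Let $\eps\downarrow0$ and $\beta_2\uparrow\beta$, using the continuity of the concave function $\Phi$. Optimizing over $\beta$ proves the lower bound.

\subsubsection{Upper bound}
Fix $u\ge1$ and $v\ge0$ with $\rho(u,v)<R$, and a small $\eps>0$. We first construct $A\in\R^{n\times L}$, with rows in a deterministic codebook of size $e^{L(\rho(1,v)+4\eps)}$, such that
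\begin{equation}\label{eq:dist}
\E\|S-B^\top A\|_F^2=dL\,(\delta(1,v)+o(1)).
\end{equation}
If $v=0$, take $A=0$, so assume that $v>0$. We work on the event $\|B\|\le C$, and take $A=0$ on its exponentially unlikely complement.

\emph{Step 1: second moments.} Put $M=I+vBB^\top$, and define $\tau>0$ by
\[
\tau\,\E\frac{\lambda}{1+v\lambda}=\E\frac{v\lambda\,w(\lambda)}{(1+v\lambda)^2}.
\]
For a column $s$ of $S$, consider $\hat a=vM^{-1}Bs+\xi$. Given $X$, let $\xi$ be centered and independent of $s$, with covariance $\tau M^{-1}$. Diagonalizing gives
\begin{equation}\label{eq:mom}
\begin{aligned}
\frac1d\E\|s-B^\top\hat a\|^2&\to\E\frac{w(\lambda)}{(1+v\lambda)^2}+\tau\,\E\frac\lambda{1+v\lambda}=\delta(1,v),\\
\frac1n\E\|\hat a\|^2&\to\psi\,\E\frac{v^2\lambda w(\lambda)}{(1+v\lambda)^2}+\tau\Big(1-\psi\,\E\frac{v\lambda}{1+v\lambda}\Big)=\tau .
\end{aligned}
\end{equation}
The conditional covariance of $\hat a$ is a bounded function of $BB^\top$, whose eigenvectors are Haar distributed. So each of its diagonal entries tends to $\tau$ in probability.

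\emph{Step 2: quantization.} Take the lattice $\Lambda\subset\R^q$ from (F3). Divide the tasks into $\lfloor\sqrt L\rfloor$ equal groups, and each group into blocks of $q$ tasks. Set the columns of $A$ for the $O(\sqrt L)$ leftover tasks to zero, which has negligible effect. For each group, independently, draw a uniform ordering of the users and i.i.d.\ dithers $\omega_1,\dots,\omega_n$, uniform on the Voronoi cell.

In that ordering, write $M^{-1}=\mathsf C\mathsf C^\top$ with $\mathsf C$ lower triangular, and put $c_i=\mathsf C_{ii}$. For each block in the group, let $a_i^0\in\R^q$ be the corresponding part of row $i$ of $vM^{-1}BS$. Successively, let $a_i$ be the point of $\sqrt\tau\,c_i(\Lambda-\omega_i)$ nearest to
\[
t_i=a_i^0+\sqrt\tau\sum_{j<i}\mathsf C_{ij}\xi_j,\qquad\text{and set}\quad \xi_i=\frac{a_i-t_i}{\sqrt\tau\,c_i}.
\]
The dither $\omega_i$ is uniform modulo $\Lambda$. So within a block the $\xi_i$ are i.i.d., uniform on the cell, and independent of $(X,Y)$ and the ordering. Form row $A_i$ by concatenating the vectors $a_i$ over all blocks. Summed over a block, the second moments are those of Step 1, so~\eqref{eq:dist} holds. The groups are independent given $X$, and the entries have bounded fourth moments. Hence $\|A_i\|^2/L\to\tau$ in $L^2$.

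\emph{Step 3: a common codebook.} Let $b_i$ be the rows of $B$. The Schur complement formula gives
\[
c_i^{-2}=1+v\,b_i^\top\Big(I+v\sum_{j\text{ after }i}b_jb_j^\top\Big)^{-1}b_i\ \in[1,C].
\]
This quadratic form concentrates around a number that depends only on $n$ and the position of $i$. The position is uniform, so $\E[\log(1/c_i)\mid X]$ is within $o_P(1)$ of a number that is the same for all users. That number tends to $\rho(1,v)$, because $\sum_i\log(1/c_i)=\frac12\log\det M$.

Put $z(c,\omega)=q^{-1}\log\sum_{g\in\Lambda}e^{-c^2\|g-\omega\|^2/2}$. It is bounded and Lipschitz on the relevant compact set. Integrating over the cell and using (F3) and Jensen's inequality gives
\[
\E_\omega\,z(c,\omega)\le\log(1/c)-\tfrac12+\eps .
\]
The \emph{type} of user $i$ is the list of pairs $(c_i,\omega_i)$ over the groups, rounded to precision $1/L$. There are $e^{o(L)}$ types. Recompute $A_i$ from its lattice points using the rounded values. This changes $A$ by $o(nL)$ in expected squared Frobenius norm.

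Call a type good if the average $\bar z$ of $z$ over its pairs is at most $\rho(1,v)-\frac12+2\eps$. By the law of large numbers over the groups, each user has a good type with probability tending to one. For a given type, the sum of $e^{-\|A_i\|^2/2\tau}$ over all possible rows is $e^{L\bar z+o(L)}$. So a good type has at most $e^{L(\rho(1,v)+3\eps)}$ possible rows with $\|A_i\|^2\le(1+\eps)\tau L$.

Let the codebook consist of all these rows, over all good types, together with $0$. Replace every row of $A$ outside the codebook by $0$. Since $\|A_i\|^2/L\to\tau$ in $L^2$, this changes $A$ by $o(nL)$ in expected squared norm. Thus~\eqref{eq:dist} still holds.

\emph{Step 4: the partition.} An \emph{identifier} is a codeword together with a symbol from an alphabet of size $\lceil e^{L(\frac\psi2\log u+\eps)}\rceil$. There are at most $2e^{L(\rho(u,v)+5\eps)}=o(n/m)$ identifiers. Reserve $m$ fixed users for each identifier, and overwrite their rows of $A$ with its codeword. Only $o(n)$ rows change, so~\eqref{eq:dist} is preserved.

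Round $\|S-B^\top A\|_F$ up to an integer and apply (F4) in $\R^{dL}$. This gives a matrix $S'$, described by $\frac{dL}2\log u+o(nL)$ nats, with
\[
\|S-B^\top A-S'\|_F\le u^{-1/2}\big(\|S-B^\top A\|_F+1\big).
\]
On the negligible event that the norm exceeds $n^2$, take $S'=0$. Write the description of $S'$ into the symbols of the unreserved users.

Now cluster the users by identifier. Every cluster has at least $m$ members, and its reserved users reveal its identifier. So the learners know $A$ and $S'$. Since $A=\Pi A$, they can compute $F=(\Pi B)^\top A+S'$. Its excess risk is at most $r^2\delta(u,v)+o(1)$.

Finally, we may treat fixed fractions of the tasks with different pairs $(u,v)$ and concatenate the identifiers. This achieves every point of the convex hull with $\rho<R$, and hence $\mathcal E(R)$. \qed

\subsection{Proof of Proposition~\ref{pro:corr}}
Write $X_\s=X_\ns A+X_\perp$, where $\|A\|\le C$ and $X_\perp$ is independent of $X_\ns$, with rows $\N(0,\Sigma_\perp)$. In~\eqref{eq:wr}, redefine
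\[
X_\Pi=[X_\ns A+\Pi X_\perp,\ X_\ns],\qquad \gamma=\sigma^2+r_\s^2\tr(\Sigma_\perp)/p .
\]
The release of the features is equivalent to $W=(T,X_\Pi)$. Repeat the proof of Lemma~\ref{lem:post}, with $X$ keeping its true law under $P_0$. Given $(W,\Theta)$, the matrix $(I-\Pi)(Y-X_\Pi\Theta)$ is now exactly Gaussian under $P_0$. Its covariance is $(I-\Pi)\otimes V$, where $V=\sigma^2I+\Theta_\s^\top\Sigma_\perp\Theta_\s$. Hence
\[
\log\mathcal L\le C\min(1,\|V-\gamma I\|)\,\big(nN+\|X_\perp\Theta_\s+E\|_F^2\big).
\]
Since $\E\|V-\gamma I\|_F^2=O(N^2/n)$, we get $\E_P\log\mathcal L\le o(nN)$, with no restriction on the cluster sizes. As in Step 4 of that proof, the average Bayes risk is $\sigma^2+\E\tr(\Sigma\Gamma_\Pi)+o(1)$.

We have $\|\Gamma_\Pi\|\le C/n$ and $\|\Omega^{-1/2}X_\Pi\Gamma_\Pi\|\le C/\sqrt n$. Differentiating therefore shows that $\tr(\Sigma\Gamma_\Pi)$ is $(C/n)$-Lipschitz in $X$. By (F2), it is within $o_P(1)$ of its mean, uniformly over partitions. By rotational invariance, this mean is a function $f_n(k)$ of the rank alone. The same argument with a coordinate projection $\Pi$ gives $\Del_n(k)=\sigma^2+f_n(k)+o(1)$, uniformly in $k$. The result follows because $\Del_n$ is nonincreasing and the largest feasible $k$ is $\lfloor n/m\rfloor$. \qed

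\subsection{Proof of Corollary~\ref{cor}}
Theorems~\ref{thm:many} and~\ref{thm:rate} with $L=n$ show that $g:=\cR(a)-\cR(1)>0$. The first equivalence follows from Theorem~\ref{thm:rate}. In the second, sufficiency is Theorem~\ref{thm:many}.

For necessity, suppose that $L=O(\log(n/m))$ along a subsequence. Apply the residual clustering to $L'=\min(L,\lfloor\eta\log(n/m)\rfloor)$ tasks. For a small constant $\eta$, their average excess risk is at most $g/2$. Also $L'/L$ is bounded away from zero.

Split each cluster $\mathcal C$ into $\lfloor|\mathcal C|/m\rfloor$ pieces with sizes in $[m,2m)$. This can only decrease the right side of~\eqref{eq:stab}. By Lemma~\ref{lem:grid}, it leaves $k\ge n/m-\sqrt{n/m}-1$ clusters, so $k/n\to a$. For each of the other tasks the curator is blind, and Theorem~\ref{thm:many} provides a learner with risk $\cR(a)+o(1)$. The average risk is at most $\cR(a)-gL'/(2L)+o(1)$, which stays below $\cR(a)$ by a constant. \qed

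\subsection{Proof of Theorem~\ref{thm:convex}}
Fix a task and omit its index. Optimality gives $-X^\top g/n\in\partial\,\mathrm{pen}(\hth)$. Put $\tilde g_i=\phi_i'((X_\Pi\hth)_i)$. Then
\[
\frac1n\big[X_\Pi^\top(\tilde g-g)+(X_\Pi-X)^\top g\big]
\]
is a subgradient of the anonymized objective at $\hth$. We have
\[
\|X_\Pi\|\le\sqrt2\,\|X\|,\qquad\|\tilde g-g\|\le\kappa\|(I-\Pi)s\|,\qquad\|(X_\Pi-X)^\top g\|\le\|X\|\,\|(I-\Pi)g\| .
\]
Strong convexity and Cauchy--Schwarz give
\[
\|\tth-\hth\|^2\le\frac{3\|X\|^2}{\alpha^2n^2}\Big(\kappa^2\|(I-\Pi)s\|^2+\|(I-\Pi)g\|^2\Big).
\]
Average over the tasks and apply Lemma~\ref{lem:grid} with $q=2L$. \qed

\end{document}
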